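# The Limits of Choosing the Number of Negatives Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning is usually justified by transfer theorems, which bound a downstream classification loss by a quantity computed from unlabeled pairs. Ash, Goel, Krishnamurthy and Misra used such a theorem to recommend a number of negative examples, and asked for a principled way to set this number. We study how far any such theorem or principle can go. From finite projective planes, we build latent class models that generate identical contrastive data but disagree about the best number of negatives. If the best choice gives linear classification accuracy $a$, then no label-free rule can guarantee more than $(1+o(1))a^2$ as $a\to0$. We give a rule that always attains $a^2$. For the error rate, the best approximation factor lies between $3/2$ and $1+1/\sqrt2$. The quantities that existing theorems control behave much worse. On identical unlabeled data, the supervised loss of a representation can be nearly zero or at chance level. Even for exact minimizers over all linear encoders, adding a negative can take the mean classifier from almost always right to almost always wrong in one model, and do the reverse in the other.

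## 1 Introduction

Noise contrastive estimation (NCE) learns a representation from pairs of similar inputs. Given an input, the learner is trained to pick out its partner from among $k$ random inputs, called negatives. The representation is then frozen and used for a classification task whose labels played no part in training.

The standard explanation for its success is a transfer theorem. In the latent class model of Saunshi et al. (2019) with $N$ equally likely classes, Ash et al. (2021) proved that every representation $f$ satisfies

$$
\mathcal L_{\rm sup}(f)\le \mathcal L^\mu_{\rm sup}(f)\le \alpha(k,N)\big(\mathcal L^{(k)}_{\rm NCE}(f)-\tau_k\big). \tag{1}
$$

The two quantities on the left are the losses of the best linear classifier and of the mean classifier. On the right, $\tau_k$ is the probability that some negative shares the class of the input. The coefficient $\alpha(k,N)$ is smallest near $k=N$, which suggests matching the number of negatives to the number of classes. Their experiments support this only in part, and they close by asking for algorithmic principles that set $k$.

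With plenty of labels, one can simply validate each choice of $k$. The appeal of (1) is that its right-hand side needs none. One might hope to replace it by a better label-free quantity, perhaps using another loss or many values of $k$ at once, that tracks downstream performance closely enough to select $k$. We therefore ask: *how well can downstream performance be predicted, and $k$ chosen, from unlimited unlabeled pairs?*

**Our contributions.** We construct models whose contrastive data have exactly the same distribution for every $k$. The resulting lower bounds apply to every label-free transfer theorem and selection rule.

For the best linear classifier, the cost of having no labels is a squaring of the accuracy. Projective planes force this loss asymptotically (Theorem 1), and a new two-sided transfer theorem shows that nothing worse occurs (Theorem 2). For the logistic loss of an unrestricted classifier, the same construction shows that the best approximation factor is exactly $2$.

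No comparable guarantee exists for the objects in (1). Any rule for choosing $k$ can leave the mean classifier with accuracy $O(1/N)$ when $1-O(1/N)$ was available (Theorem 4). Any valid label-free upper bound on $\mathcal L_{\rm sup}$ is essentially trivial on some representation with $\mathcal L^\mu_{\rm sup}\le 3/N$ (Theorem 5).

**Related work.** Nozawa and Sato (2021) and Bao et al. (2022) improve the dependence of (1) on $k$. The latter obtain two-sided bounds, with an additive gap that grows with the norm of $f$. Lei et al. (2023) and Hieu and Ledent (2026) sharpen the generalization analysis. Awasthi et al. (2022) and Nguyen et al. (2026) describe optimal representations. In particular, Awasthi et al. show that $k$ is irrelevant for balanced, disjoint classes and unrestricted normalized encoders of high enough dimension.

Saunshi et al. (2019) and Ash et al. (2021) give examples in which the NCE loss prefers the worse of two representations. These expose a weakness of one objective, and leave open that another label-free criterion would succeed. Saunshi et al. (2022) prove limits on guarantees that ignore the function class when augmentations are disjoint. In that setting, the two views are not independent given the label. Practical proposals include the choice of $k$ by Wu et al. (2021) and the label-free selection scores of Garrido et al. (2023) and Thilak et al. (2024).

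It is classical that two conditionally independent views do not identify a mixture, whereas three do under rank conditions (Allman et al., 2009; Anandkumar et al., 2012). Steinhardt and Liang (2016) use three views to estimate risk without labels. Dasgupta et al. (2001) bound error by the disagreement between two views. Our contribution is to quantify what the ambiguity of two views costs. The smallest case of our construction is a known example of non-unique nonnegative matrix factorization (Laurberg et al., 2008). Projective planes are also known to be extremal for the sum of singular values of a regular graph (van Dam et al., 2014), a quantity closely related to the score in Theorem 2.

## 2 Setup and Algorithm

We use the framework of Ash et al. (2021), with uniform classes and the logistic loss.

**Notation.** A *model* consists of distributions $\mathcal D_1,\dots,\mathcal D_N$ on an input space $\mathcal X$. A representation is a map $f:\mathcal X\to\mathbb R^d$. We write $e_j$ for a standard basis vector, $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices, and $\|\cdot\|_*$ for the sum of singular values.

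**NCE data.** A positive pair $(x,x^+)$ has the *pair law* $\frac1N\sum_c\mathcal D_c\otimes\mathcal D_c$. The negatives $x_1^-,\dots,x_k^-$ are independent draws from its marginal. We call two models *twins* if they have the same number of classes and the same pair law. Twins generate identically distributed NCE data for every $k$.

**NCE algorithm.** Given a class $\mathcal F$ of representations, let $\hat f_k\in\mathcal F$ minimize the population loss

$$
\mathcal L^{(k)}_{\rm NCE}(f)=\mathbb E\log\Big(1+\sum_{i=1}^k e^{f(x)^\top (f(x_i^-)-f(x^+))}\Big).
$$

Ties are broken in a fixed way, so twins have the same $\hat f_k$.

**Downstream supervised learning task.** Draw $c$ uniformly and then $x\sim\mathcal D_c$. A matrix $W$ with rows $w_1,\dots,w_N$ has loss $\mathbb E\log\sum_{c'}e^{(w_{c'}-w_c)^\top f(x)}$. The infimum over $W$ is $\mathcal L_{\rm sup}(f)$, which is at most $\log N$. The *mean classifier* has rows $\mu_c=\mathbb E_{\mathcal D_c}f(x)$ and loss $\mathcal L^\mu_{\rm sup}(f)$. If the logits may be arbitrary functions of $f(x)$, the least loss is the conditional entropy $H(f)=H(c\mid f(x))$.

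A *linear classifier* predicts $\arg\max_c w_c^\top f(x)$, with ties broken by some order on the classes. Let $\mathrm{acc}(f)$ be the supremum of the accuracies of linear classifiers, and let $\mathrm{err}(f)=1-\mathrm{acc}(f)$. A subscript names the model when needed.

**Label-free rules.** A *rule* receives $N$, $\mathcal F$ and the entire pair law, and outputs a value of $k$. It may be randomized, and its computation is unrestricted.

## 3 Theoretical Overview

This section states the results and presents the example behind all of the lower bounds. The remaining proofs are in the appendix. We begin with the best linear classifier.

**Theorem 1 (Twins that disagree about $k$).** *Let $q$ be $1$ or a prime power, and put*

$$
n=q^2+q+1,\qquad a_q=\frac{1+\sqrt q}{q+\sqrt q+1}.
$$

*Take integers $b\ge1$, $N\ge bn$ and $1\le k_0<N$, and let $\lambda=bn/N$. There are twins $\mathsf P,\mathsf Q$ with $N$ classes on a finite input space, and a class $\mathcal F=\{f_1,f_2\}$, such that $\hat f_k=f_1$ for $k\le k_0$ and $\hat f_k=f_2$ for $k_0<k\le N$. The errors are*

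$$
\mathrm{err}_{\mathsf P}(f_1)=\mathrm{err}_{\mathsf Q}(f_2)=\lambda(1-a_q),\qquad
\mathrm{err}_{\mathsf P}(f_2)=\mathrm{err}_{\mathsf Q}(f_1)=\frac{\lambda q}{q+1}.
$$

*In both models and for both representations $\mathcal L_{\rm sup}=H$, and*

$$
H_{\mathsf P}(f_1)=H_{\mathsf Q}(f_2)\ge\lambda(1-a_q)\log(q^2+q),\qquad
H_{\mathsf P}(f_2)=H_{\mathsf Q}(f_1)=\lambda\log(q+1).
$$

For instance, take $q=4$ and $N=21$. As $k$ passes $k_0$, the accuracy falls from $3/7$ to $1/5$ in $\mathsf P$, and rises from $1/5$ to $3/7$ in $\mathsf Q$. No amount of contrastive data reveals which of these is happening.

To see that this is nearly the worst case, we need a label-free quantity that bounds accuracy from both sides. For a classifier $h$, define the $N\times N$ matrix

$$
G_h(j,l)=\Pr[h(x)=j,\ h(x^+)=l].
$$

This co-assignment matrix also underlies the clustering objective of Ji et al. (2019). It is positive semidefinite, so it has a matrix square root. Define

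$$
\Gamma(f)=\sup_h\ \operatorname{tr}\sqrt{G_h/N},
$$

where $h$ ranges over linear classifiers on $f$. The score $\Gamma(f)$ depends on the model only through $N$ and the pair law.

**Theorem 2 (Two-sided transfer).** *For every model and every representation $f$,*

$$
\Gamma(f)^2\le\mathrm{acc}(f)\le\Gamma(f),\qquad
\mathrm{err}(f)\le\Big(1+\frac1{\sqrt2}\Big)\big(1-\Gamma(f)\big).
$$

These bounds involve neither the norm nor the intra-class variance of $f$, and their constants do not depend on $N$. For unrestricted classifiers, standard information inequalities give the analogous statement

$$
H(f)\le\log N-I\big(f(x);f(x^+)\big)\le2H(f). \tag{2}
$$

We can therefore choose $k$ by maximizing $\Gamma(\hat f_k)$, or by maximizing the mutual information in (2).

**Corollary 3 (Choosing $k$).** *Compare a rule with the best $k\le N$, and let $a=\max_{k\le N}\mathrm{acc}(\hat f_k)$. In each row below, some rule attains the middle entry on every instance. No rule does better than the last entry with probability above $1/2$ on every instance.*

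| Criterion | Attained | Cannot be beaten |
|---|---|---|
| Accuracy | $a^2$ | $a^2/(1-a^2)$, when $a=a_q$ |
| Ratio to the best error | $1+1/\sqrt2$ | $3/2$ |
| Accuracy lost | $1/4$ | $8/35$ |
| Ratio to the best $H$ | $2$ | any constant below $2$ |

Since $a_q\to0$, both the exponent and the leading constant in $a^2$ are optimal. The lower bounds on the two ratios hold even when the best error is arbitrarily small, because $\lambda$ is free. All four lower bounds also apply to any label-free algorithm that selects a member of $\mathcal F$, whatever objective it uses.

**Remark (A few labels do not help).** Fix $q$, let $N=bn$, and suppose that the names of the classes are not known in advance. Then $o(N^{2/3})$ labeled examples reduce the failure probability only from $1/2$ to $1/2-o(1)$. See Appendix B.3.

We turn to the mean classifier. It is the subject of (1), and Ash et al. report its accuracy in their main language experiments. Theorem 1, like their example, uses a class of two representations. The next result uses all linear encoders, with no norm constraint. The NCE loss is then convex in the Gram matrix of the encoder.

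**Theorem 4 (No rule for the mean classifier).** *Let $N\ge13$, $k_0\ge1$ and $d\ge4$, and let $\mathcal F$ consist of all linear maps $\mathbb R^4\to\mathbb R^d$. There are twins $\mathsf P,\mathsf Q$ on a finite subset of $\mathbb R^4$ such that, for every $k$, the NCE loss has a minimizer in $\mathcal F$. The mean classifier of every minimizer has the following accuracy.*

| | $k\le k_0$ | $k>k_0$ |
|---|---|---|
| $\mathsf P$ | at least $1-10/N$ | at most $10/N$ |
| $\mathsf Q$ | at most $10/N$ | at least $1-10/N$ |

The threshold $k_0$ need have no relation to $N$. Whatever a rule outputs, it fails almost completely in one of the twins with probability at least $1/2$.

Finally, (1) has no counterpart that is two-sided in the sense of Theorem 2.

**Theorem 5 (No two-sided transfer for the supervised loss).** *For every $N\ge5$ there are twins $\mathsf P,\mathsf Q$ and a representation $f:\mathcal X\to\mathbb R^3$ of constant norm such that*

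$$
\mathcal L_{\rm sup}(f)\le\mathcal L^\mu_{\rm sup}(f)\le\frac3N\ \text{ in }\mathsf Q,
\qquad
\mathcal L_{\rm sup}(f)\ge\Big(1-\frac3N\Big)\log(N-3)\ \text{ in }\mathsf P.
$$

A label-free replacement for the right-hand side of (1) takes the same value on twins. To be valid in $\mathsf P$ it must be at least $\log N-o(1)$, which is the trivial bound. It is then too large in $\mathsf Q$ by a factor of order $N\log N$.

### An example from projective planes

A projective plane of order $q$ has $n=q^2+q+1$ points and $n$ lines. Each line contains $q+1$ points, and each point lies on $q+1$ lines. Two distinct points share exactly one line, and two distinct lines share exactly one point. Such a plane exists for every prime power $q$. For $q=1$, we use the vertices and sides of a triangle.

The inputs are the *flags* $(u,v)$, where $u$ is a point on the line $v$. In the model $\mathsf P_q$ the classes are the points, and in $\mathsf Q_q$ they are the lines. With $Z=(q+1)(q+\sqrt q+1)$, set

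$$
\mathcal D^{\mathsf P}_c(u,v)=\frac{\mathbf 1[c\in v]+\sqrt q\,\mathbf 1[c=u]}{Z},\qquad
\mathcal D^{\mathsf Q}_\ell(u,v)=\frac{\mathbf 1[u\in \ell]+\sqrt q\,\mathbf 1[\ell=v]}{Z}.
$$

There are $(q+1)^2$ flags whose line contains $c$, and $q+1$ flags whose point is $c$. Hence $\mathcal D^{\mathsf P}_c$ sums to one, and likewise so does $\mathcal D^{\mathsf Q}_\ell$.

The weight $\sqrt q$ makes these models twins. Since $|v\cap v'|=1+q\mathbf 1[v=v']$,

$$
Z^2\sum_c\mathcal D^{\mathsf P}_c(u,v)\,\mathcal D^{\mathsf P}_c(u',v')
=1+q\mathbf 1[v=v']+q\mathbf 1[u=u']+\sqrt q\,\big(\mathbf 1[u'\in v]+\mathbf 1[u\in v']\big).
$$

The number of lines through $u$ and $u'$ is $1+q\mathbf 1[u=u']$, so the corresponding sum for $\mathsf Q_q$ has the same value.

The twins disagree about which coordinate of the flag is useful. Summing out one coordinate in $\mathsf P_q$ gives

$$
\Pr[u\mid c]=\begin{cases}a_q,&u=c,\\ 1/Z,&u\ne c,\end{cases}
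\qquad\qquad
\Pr[v\mid c]=\frac{\mathbf 1[c\in v]}{q+1}. \tag{3}
$$

Both coordinates are marginally uniform, so these are also the posterior probabilities of $c$. The point predicts the class with accuracy $a_q\approx q^{-1/2}$, while the line achieves only $1/(q+1)$. In $\mathsf Q_q$ the roles are exchanged.

The two representations in Theorem 1 are one-hot encodings of the point and of the line, at different scales. Increasing $k$ shifts the preference of the NCE loss toward the smaller scale, which produces the switch at $k_0$.

## 4 Discussion

Unlabeled pairs determine the error of the best linear classifier up to a small constant factor. They need not give any useful estimate of its logistic loss, or of the performance of the mean classifier. A two-sided refinement of (1) must therefore change its left-hand side or add assumptions. Several questions remain.

**The exact constant.** Our accuracy bounds meet as $a\to0$, but we have not closed the gap between $3/2$ and $1+1/\sqrt2$ for the error.

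**Computing the score.** The definition of $\Gamma$ involves a nonconvex maximization over classifiers. We do not know whether an efficient rule has the same guarantee.

**Assumptions that restore a guarantee.** Our classes overlap, as they must, since the pair law identifies disjoint classes. Theorem 4 also uses a few very noisy classes, and the bound on $\mathcal L^\mu_{\rm sup}$ in Theorem 5 uses a large norm. It would be useful to find checkable conditions that exclude these examples, and to measure the benefit of a third view when rank conditions fail.

## References

- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.
- J. Ash, S. Goel, A. Krishnamurthy and D. Misra. Investigating the role of negatives in contrastive representation learning. arXiv:2106.09943, 2021.
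- P. Awasthi, N. Dikkala and P. Kamath. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.
- H. Bao, Y. Nagano and K. Nozawa. On the surrogate gap between contrastive and supervised losses. *ICML*, 2022.
- S. Dasgupta, M. Littman and D. McAllester. PAC generalization bounds for co-training. *NIPS*, 2001.
- Q. Garrido, R. Balestriero, L. Najman and Y. LeCun. RankMe: Assessing the downstream performance of pretrained self-supervised representations by their rank. *ICML*, 2023.
- N. M. Hieu and A. Ledent. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596, 2026.
- X. Ji, J. Henriques and A. Vedaldi. Invariant information clustering for unsupervised image classification and segmentation. *ICCV*, 2019.
- H. Laurberg, M. Christensen, M. Plumbley, L. Hansen and S. Jensen. Theorems on positive data: On the uniqueness of NMF. *Computational Intelligence and Neuroscience*, 2008.
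- Y. Lei, T. Yang, Y. Ying and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.
- T. Nguyen, S. Aeron, D. R. Brown III and P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
- K. Nozawa and I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. *NeurIPS*, 2021.
- N. Saunshi, O. Plevrakis, S. Arora, M. Khodak and H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
- J. Steinhardt and P. Liang. Unsupervised risk estimation using only conditional independence structure. *NIPS*, 2016.
- V. Thilak et al. LiDAR: Sensing linear probing performance in joint embedding SSL architectures. *ICLR*, 2024.
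- E. van Dam, W. Haemers and J. Koolen. Regular graphs with maximal energy per vertex. *Journal of Combinatorial Theory, Series B*, 2014.
- C. Wu, F. Wu and Y. Huang. Rethinking InfoNCE: How many negative samples do you need? arXiv:2105.13003, 2021.

# Appendix

Appendix A collects standard facts. Appendix B proves the results on the best linear classifier, and Appendix C proves Theorems 4 and 5.

## A Useful Facts

**Lemma 6 (Building twins).** *Applying the same map to the inputs of two twins gives twins. So does pooling the classes of several pairs of twins, or adding the same classes to both.*

*Proof.* Each operation preserves the equality of the sums $\sum_c\mathcal D_c\otimes\mathcal D_c$. ∎

**Lemma 7 (Birkhoff–von Neumann).** *Let $X$ and $B$ be nonnegative $N\times N$ matrices. If every row and column of $X$ sums to at most $\kappa$, then $\langle X,B\rangle\le\kappa\max_\pi\sum_cB_{c,\pi(c)}$, where $\pi$ ranges over permutations.*

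**Lemma 8 (Expansion of the loss).** *Suppose that $s_0,\dots,s_k\in[-\eta,\eta]$ have empirical mean $\bar s$ and empirical variance $\operatorname{var}(s)$. Then*

$$
\Big|\log\sum_{j=0}^ke^{s_j}-\log(k+1)-\bar s-\tfrac12\operatorname{var}(s)\Big|\le\tfrac43\eta^3.
$$

*Proof.* Expand $t\mapsto\log\sum_je^{ts_j}$ at $0$. Its third derivative is a third central moment, so it is at most $(2\eta)^3$ in absolute value. ∎

**Lemma 9 (Stability of minimizers).** *Let $F$ be a real-valued convex function on a Euclidean space. Suppose that $G(M)\ge G(M^*)+\frac\gamma2\|M-M^*\|^2$ for all $M$, and that $|F-G|<\gamma\delta^2/4$ on the closed ball of radius $\delta$ about $M^*$. Then $F$ attains its minimum, and all of its minimizers lie in that ball.*

*Proof.* On the boundary of the ball, $F>F(M^*)$. By convexity, the same holds outside the ball. ∎

## B Proofs for the Best Linear Classifier

### B.1 The Lower Bound

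We first show that the number of negatives decides between two scales. Let $N\ge3$, $\nu=1/N$ and $p\in(\nu,1)$. For independent $\xi_0\sim\mathrm{Ber}(p)$ and $\xi_1,\dots,\xi_k\sim\mathrm{Ber}(\nu)$, define

$$
\Lambda_k(s)=\mathbb E\log\Big(1+\sum_{i=1}^ke^{s(\xi_i-\xi_0)}\Big).
$$

**Lemma 10.** *For every $1\le k_0<N$ there are $s_1>s_2>0$ such that $\Lambda_k(s_1)<\Lambda_k(s_2)$ for $k\le k_0$, and $\Lambda_k(s_1)>\Lambda_k(s_2)$ for $k_0<k\le N$.*

*Proof.* By symmetry among the negatives,

$$
\Lambda_k'(s)=k\,\mathbb E\frac{(\xi_1-\xi_0)e^{s\xi_1}}{\sum_{j=0}^ke^{s\xi_j}}.
$$

Only the two cases with $\xi_0\ne\xi_1$ contribute, and they have the same denominator. Hence $\Lambda_k'(s)=g(s)w_k(s)$, where

$$
g(s)=\nu(1-p)e^s-p(1-\nu),\qquad
w_k(s)=\mathbb E\frac{k}{k+1+(e^s-1)(1+J)},
$$

and $J\sim\mathrm{Bin}(k-1,\nu)$. The function $g$ changes sign once, at some $s^*>0$. Thus $s^*$ minimizes every $\Lambda_k$.

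We claim that $w_{k+1}(s)/w_k(s)$ is strictly increasing in $s>0$ whenever $k<N$. Put $y=1/(e^s-1)$ and $\epsilon=1/(k+1)$. Using $1/A=\int_0^\infty e^{-Az}dz$, we get

$$
w_k(s)=\frac{ky}{k+1}\int_0^\infty e^{-yz}\phi_k(z)\,dz,\qquad
\phi_k(z)=e^{-\epsilon z}\big(1-\nu+\nu e^{-\epsilon z}\big)^{k-1}.
$$

Let $\beta(t)=1/(1+(N-1)e^t)$, so that $\beta'=-\beta(1-\beta)$. Then

$$
-\partial_z\log\phi_k(z)=\epsilon+(1-2\epsilon)\beta(\epsilon z).
$$

Treat $k\in[1,N]$ as real, and write $t=\epsilon z$. The derivative of the right-hand side in $\epsilon$ is

$$
1-2\beta(t)-(k-1)t\,\beta(t)(1-\beta(t))\ \ge\ 1-\frac{2+(N-1)t}{1+(N-1)e^t}\ >\ 0,
$$

because $1+(N-1)e^t\ge N+(N-1)t$. Therefore $\phi_{k+1}/\phi_k$ is strictly increasing in $z$.

Up to a constant factor, $w_{k+1}/w_k$ is the mean of $\phi_{k+1}/\phi_k$ under the density proportional to $e^{-yz}\phi_k(z)$. The derivative of this mean in $y$ is $-\operatorname{Cov}(z,\phi_{k+1}/\phi_k)<0$. Since $y$ decreases with $s$, the claim follows.

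Now fix $s_2=s^*/2$. For $s_1>s^*$, let

$$
R_k=\frac{\Lambda_k(s_1)-\Lambda_k(s^*)}{\Lambda_k(s_2)-\Lambda_k(s^*)}
=\frac{\int_{s^*}^{s_1}|g|\,w_k\,ds}{\int_{s_2}^{s^*}|g|\,w_k\,ds}.
$$

By the claim, passing from $k$ to $k+1$ multiplies the numerator by more than $w_{k+1}(s^*)/w_k(s^*)$, and the denominator by less. So $R_1<\dots<R_N$.

Each $\Lambda_k$ is convex, with positive slope beyond $s^*$. As $s_1$ runs from $s^*$ to $\infty$, the product $R_{k_0}R_{k_0+1}$ therefore runs continuously from $0$ to $\infty$. Choose $s_1$ to make this product $1$. Then $R_{k_0}<1<R_{k_0+1}$, which proves the lemma. ∎

*Proof of Theor 1.* Let $\mathsf P$ consist of $b$ copies of $\mathsf P_q$ on disjoint planes, together with $N-bn$ classes that each have a single private input. Build $\mathsf Q$ from $\mathsf Q_q$ in the same way. These are twins by Lemma 6.

Give each private input its own value of $u$ and its own value of $v$. Then $u$ and $v$ are each uniform on $N$ values. Computing with (3) in $\mathsf P$ for $v$, and in $\mathsf Q$ for $u$, gives

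$$
\Pr[u^+=u]=\Pr[v^+=v]=p:=1-\lambda+\frac{\lambda}{q+1}\in(1/N,1).
$$

Take $s_1,s_2$ from Lemma 10, and set $f_1(u,v)=\sqrt{s_1}\,e_u$ and $f_2(u,v)=\sqrt{s_2}\,e_v$. Given the positive pair, each negative matches a given coordinate of $x$ independently with probability $1/N$. Hence $\mathcal L^{(k)}_{\rm NCE}(f_i)=\Lambda_k(s_i)$, which gives the claim about $\hat f_k$.

On a one-hot representation, a linear map can realize arbitrary logits. So $\mathrm{err}$ is the Bayes error given the encoded coordinate, and $\mathcal L_{\rm sup}=H$. The private inputs contribute zero to both.

By (3), the posterior given $v$ in $\mathsf P_q$ is uniform on $q+1$ classes. Its error is $q/(q+1)$ and its entropy is $\log(q+1)$. The posterior given $u$ has largest entry $a_q$, and its remaining mass is spread evenly over $q^2+q$ classes. Its error is $1-a_q$ and its entropy is at least $(1-a_q)\log(q^2+q)$. Multiplying by $\lambda$ gives the values for $\mathsf P$. Exchanging points and lines gives those for $\mathsf Q$. ∎

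### B.2 The Two-Sided Transfer Theorem

*Proof of Theorem 2.* Fix a linear classifier $h$, and let $B_{cj}=\Pr[h(x)=j\mid c]$. Conditional independence gives $G_h=B^\top B/N$, so

$$
\operatorname{tr}\sqrt{G_h/N}=\|B\|_*/N.
$$

The accuracy of $h$ is $\operatorname{tr}(B)/N\le\|B\|_*/N$. Taking suprema gives $\mathrm{acc}(f)\le\Gamma(f)$.

For the other direction, the singular value decomposition gives an orthogonal matrix $O$ with $\|B\|_*=\langle O,B\rangle$. We round $O$ to a permutation. For $t>0$, put

$$
X_{cj}=\max(O_{cj}-t,0),\qquad \kappa(t)=\max_{m\in\{0,1,2,\dots\}}(\sqrt m-mt).
$$

Every row and column of $O$ is a unit vector. If $m$ of its entries exceed $t$, then those entries sum to at most $\sqrt m$. Hence every row and column of $X$ sums to at most $\kappa(t)$. The entries of $B$ are nonnegative and sum to $N$, so Lemma 7 gives

$$
\|B\|_*\le tN+\langle X,B\rangle\le tN+\kappa(t)\max_\pi\sum_cB_{c,\pi(c)}.
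$$

Permuting the outputs of a linear classifier gives another linear classifier. The last maximum is therefore at most $N\,\mathrm{acc}(f)$. Taking the supremum over $h$, we obtain

$$
\Gamma(f)\le t+\kappa(t)\,\mathrm{acc}(f)\qquad\text{for all }t>0. \tag{4}
$$

Since $\kappa(t)\le1/(4t)$, the choice $t=\sqrt{\mathrm{acc}(f)}/2$ gives $\Gamma(f)\le\sqrt{\mathrm{acc}(f)}$.

For $t=\sqrt2-1$, the concave sequence $\sqrt m-mt$ equals $2-\sqrt2$ at both $m=1$ and $m=2$. Hence $\kappa(t)=2-\sqrt2$, and (4) becomes $1-\Gamma(f)\ge(2-\sqrt2)\,\mathrm{err}(f)$. This is the remaining inequality. ∎

*Proof of (2).* Write $Y=f(x)$ and $Y^+=f(x^+)$. They are independent given $c$, so the chain rule gives

$$
I(Y;Y^+)=I(Y;c)-I(Y;c\mid Y^+).
$$

Here $I(Y;c)=\log N-H(f)$, and $0\le I(Y;c\mid Y^+)\le H(c\mid Y^+)=H(f)$. ∎

### B.3 Consequences for Choosing $k$

*Proof of Corollary 3.* Let $k$ maximize $\Gamma(\hat f_k)$ over $k\le N$. Then $\Gamma(\hat f_k)\ge a$ by Theorem 2. The same theorem gives $\mathrm{acc}(\hat f_k)\ge a^2\ge a-1/4$ and $\mathrm{err}(\hat f_k)\le(1+1/\sqrt2)(1-a)$. Maximizing the mutual information gives the last row, by (2).

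For the lower bounds, use the twins of Theorem 1. A rule has the same output distribution in both. Every output, including any $k>N$, selects $f_1$ or $f_2$. The twins exchange the values of these two representations. So in one of them, the rule selects the worse representation with probability at least $1/2$. It remains to choose the parameters.

- For the accuracy, take $\lambda=1$. Since $a_q^{-1}=\sqrt q+1/(1+\sqrt q)$, we have $a_q^{-2}<q+2$. Hence $1/(q+1)<a_q^2/(1-a_q^2)$.
- For the error ratio, take $q=1$. The errors are $\lambda/3$ and $\lambda/2$.
- For the accuracy lost, take $q=4$ and $\lambda=1$. The gap is $3/7-1/5=8/35$.
- For $H$, the ratio is at least $(1-a_q)\log(q^2+q)/\log(q+1)$, which tends to $2$. ∎

For a general small $a$, take the largest prime $q$ with $a_q\ge a$. The prime number theorem gives $q=(1+o(1))a^{-2}$. So no rule guarantees more than $(1+o(1))a^2$ on instances whose best accuracy is at least $a$.

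*Proof of the remark.* Name the $n$ classes in each copy by an independent uniform permutation, and draw $L$ labeled examples. Condition on the copy from which each example comes. This has the same law in both twins, and it makes the copies independent.

In a copy with one example, the label is uniform and independent of the input. In a copy with two, the labels are uniform given the inputs and the bit that records whether the labels agree. The inputs and the event of agreement have joint measure $1/n$ times the pair law of that copy. For disagreement, subtract this measure from the product of the marginals. Both measures are the same in the two twins.

Some copy receives three examples with probability at most $\binom L3/b^2$. This bounds the total variation distance between the two labeled samples, and it is $o(1)$ when $L=o(N^{2/3})$. Averaged over the twins and the names, a rule thus fails with probability $1/2-o(1)$. It fails at least this often for some fixed twin and naming. ∎

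## C Proofs for the Mean Classifier and the Supervised Loss

Both proofs use the triangle twins $\mathsf P_1,\mathsf Q_1$. By (3), in a class of $\mathsf P_1$ the point $u$ has probabilities $(2/3,1/6,1/6)$ and the line $v$ has probabilities $(0,1/2,1/2)$, in some order. In $\mathsf Q_1$ these are exchanged.

### C.1 Proof of Theorem 4

**The models.** Write an input as $(\theta,y_1,y_2)\in\mathbb R^2\times\mathbb R\times\mathbb R$. There are three kinds of classes.

- Each of $N-10$ *ordinary* classes has a single input $(\theta_c,1,1)$. The $\theta_c$ are equally spaced on the unit circle.
- Six classes come from two copies of the triangle model, taken from $\mathsf P_1$ in $\mathsf P$ and from $\mathsf Q_1$ in $\mathsf Q$. Let $t$ take the values $4,-2,-2$ on the three points, and also on the three lines. Map the flags of the first copy to $(0,1+t(u),1)$, and those of the second to $(0,1,1+t(v))$.
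- Four *noisy* classes have inputs $(0,1,1)+T\xi$, where $T$ is large. The coordinates of $\xi$ are independent scaled random signs. Coordinate $y_1$ has variance $\omega_1$ in the first two of these classes. Both coordinates of $\theta$ have variance $1$ in the first three. Coordinate $y_2$ has variance $\omega_2$ in all four. All other variances are zero.

These models are twins by Lemma 6. We will choose $\omega_1,\omega_2>0$ first and $T$ last. Set $\xi=0$ outside the noisy classes.

In $\mathsf P$, the class means of $t$ are $(2,-1,-1)$ in the first copy and $(-2,1,1)$ in the second. In $\mathsf Q$ the two triples are exchanged. In both models, the class means of the input have covariance

$$
\Sigma=\operatorname{diag}\Big(\frac{N-10}{2N},\ \frac{N-10}{2N},\ \frac6N,\ \frac6N\Big).
$$

**The NCE minimizers.** For $f(x)=Ax$, put $M=T^4A^\top A$. The scores are $s_0=T^{-4}x^\top Mx^+$ and $s_i=T^{-4}x^\top Mx_i^-$. The loss is $\mathbb E[\log\sum_je^{s_j}-s_0]$, which extends to a convex function of all symmetric $M$. The error terms below are uniform over all $k\ge1$ and over $M$ in bounded sets.

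Let $\xi_0,\dots,\xi_k$ be the noise vectors of $x^+,x_1^-,\dots,x_k^-$, and put $\zeta_j=\xi^\top M\xi_j$. Then $s_j=T^{-2}\zeta_j+O(T^{-3})$. We evaluate the terms of Lemma 8. The linear term is exactly

$$
\mathbb E[\bar s-s_0]=\frac{k}{k+1}\big(\mathbb Es_1-\mathbb Es_0\big)=-\frac k{k+1}\,T^{-4}\langle\Sigma,M\rangle.
$$

Given all of the classes, the noise vectors are independent and centered, with independent coordinates. In particular, $\mathbb E\zeta_i\zeta_j=0$ for $i\ne j$. Let $V_j(c)$ be the variance of coordinate $j$ of $\xi$ in class $c$. Then

$$
\mathbb E\operatorname{var}(\zeta)=\frac{k}{(k+1)^2}\big(\mathbb E\zeta_0^2+k\,\mathbb E\zeta_1^2\big)=\frac k{k+1}\sum_{j,l}K_{jl}M_{jl}^2,
$$

where

$$
K_{jl}=\frac{\mathbb E_c[V_jV_l]+k\,\mathbb E_c[V_j]\,\mathbb E_c[V_l]}{k+1}.
$$

Both $\mathbb E_c[V_jV_l]$ and $\mathbb E_c[V_j]\,\mathbb E_c[V_l]$ are positive. So the $K_{jl}$ lie between two positive constants that do not depend on $k$ or $T$. Lemma 8 now gives

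$$
\frac{k+1}k\,T^4\big(\mathcal L^{(k)}_{\rm NCE}-\log(k+1)\big)=-\langle\Sigma,M\rangle+\frac12\sum_{j,l}K_{jl}M_{jl}^2+O(1/T).
$$

The quadratic on the right is minimized at the diagonal matrix with entries $\Sigma_{jj}/K_{jj}$. Write it as $M_k^*=\operatorname{diag}(m_0,m_0,m_1,m_2)$. These entries also lie between positive constants.

By Lemma 9, minimizers over symmetric matrices exist for large $T$. They converge to $M_k^*$ as $T\to\infty$, uniformly in $k$. They are then positive definite, so linear encoders realize them. They are therefore exactly the matrices $M$ of the minimizers in $\mathcal F$.

A coordinate with variance $\omega$ in $m$ noisy classes has $K_{jj}=\omega^2m(N+mk)/(N^2(k+1))$. Consequently,

$$
r_1(k):=\frac{m_1}{m_0}=C_1\,\frac{N+3k}{N+2k},\qquad
r_2(k):=\frac{m_2}{m_0}=C_2\,\frac{N+3k}{N+4k},
$$

where $C_i$ is a positive multiple of $\omega_i^{-2}$. The function $r_1$ is strictly increasing, and $r_2$ is strictly decreasing. Choose $\omega_1,\omega_2$ so that both equal $1/2$ at $k=k_0+1/2$. Each varies by a factor of at most $3/2$, so both are at most $3/4$ for all $k$.

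**The mean classifier.** On input $x$, the mean classifier maximizes $x^\top M\bar x_c$, where $\bar x_c$ is the mean input of class $c$. First take $M=M_k^*$, and let $x=(\theta_c,1,1)$ be ordinary. Subtract $m_1+m_2$ from every score and divide by $m_0$. A class with mean $(\theta,1+t_1,1+t_2)$ then has score

$$
\theta_c^\top\theta+r_1t_1+r_2t_2.
$$

The true class scores $1$. The other ordinary classes score at most $\cos(2\pi/(N-10))$, and the noisy classes score $0$. The best score among the triangle classes is

$$
\max(2r_1,r_2)\ \text{ in }\mathsf P,\qquad\max(r_1,2r_2)\ \text{ in }\mathsf Q.
$$

For $k\le k_0$ we have $r_1<1/2<r_2\le3/4$. So every ordinary input is classified correctly in $\mathsf P$ and incorrectly in $\mathsf Q$. For $k>k_0$ we have $r_2<1/2<r_1\le3/4$, and the conclusions are reversed.

By monotonicity, the gaps in all of these comparisons are bounded away from zero uniformly over integers $k$. The ordinary inputs and the class means do not depend on $T$. Hence the same comparisons hold for every exact minimizer once $T$ is large enough. The ordinary classes have total probability $1-10/N$, which completes the proof. ∎

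### C.2 Proof of Theorem 5

Form $\mathsf P$ and $\mathsf Q$ by adding to $\mathsf P_1$ and $\mathsf Q_1$ a set $S$ of $N-3$ classes, each with a single private input $x_c$. Assign to the three points of the triangle unit vectors $z_u\in\mathbb R^2$ that sum to zero. Choose distinct unit vectors $\theta_c\in\mathbb R^2$ for $c\in S$. With $\epsilon=1/(4N)$, let

$$
f(u,v)=T\,(z_u,0),\qquad f(x_c)=T\,\big(\epsilon\theta_c,\sqrt{1-\epsilon^2}\big).
$$

Every embedding has norm $T$.

**The loss in $\mathsf Q$.** The class of a line has mean $-\frac T2(z_{u'},0)$, where $u'$ is the point off that line. Consider a flag with point $u$. The two lines through $u$ both score $T^2/4$, and one of them is the true class. The third line scores $-T^2/2$, and each class in $S$ scores at most $\epsilon T^2$. So the loss on this flag tends to $\log2$ as $T\to\infty$.

On $x_c$, the true class scores $T^2$, and every other class scores a strictly smaller multiple of $T^2$. So the loss on $x_c$ tends to zero. Hence $\mathcal L^\mu_{\rm sup}(f)\to(3\log2)/N$, and it is at most $3/N$ for large $T$.

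**The loss in $\mathsf P$.** Fix any $W$. Write $Tw_c=(\bar w_c,h_c)\in\mathbb R^2\times\mathbb R$, and let $\Delta=\max_{c,c'}\|\bar w_c-\bar w_{c'}\|$.

On a flag with point $u$ and class $c$, the loss is at least $\max_{c'}\bar w_{c'}^\top z_u-\bar w_c^\top z_u\ge0$. Each point has probability at least $1/6$ in each triangle class. Since $\sum_uz_u=0$, the expected loss of each such class is at least

$$
\frac16\sum_u\max_{c'}\bar w_{c'}^\top z_u
\ \ge\ \frac16\sum_u\max\big((\bar w_{c_1}-\bar w_{c_2})^\top z_u,\,0\big)\ \ge\ \frac\Delta{12}.
$$

Here $c_1,c_2$ attain $\Delta$. The last step uses that every direction is within $60^\circ$ of some $z_u$.

Put $g_c=h_c\sqrt{1-\epsilon^2}$. For $c\in S$, the loss on $x_c$ is at least $\log\sum_{c'\in S}e^{g_{c'}}-g_c-\epsilon\Delta$. By Jensen's inequality, its average over $S$ is at least $\log(N-3)-\epsilon\Delta$. The total loss of $W$ is therefore at least

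$$
\frac3N\cdot\frac\Delta{12}+\Big(1-\frac3N\Big)\Big(\log(N-3)-\frac{\Delta}{4N}\Big)\ \ge\ \Big(1-\frac3N\Big)\log(N-3).\qquad∎
$$
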